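# Efficient asymptotic normality of conditional distribution estimation along a Gaussian random index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional distribution function of a real response given a single index of a Hilbertian covariate, when the index is drawn once from a Gaussian measure. Nothing is assumed about the response. Under a mild small-ball bound on the covariate, a kernel estimator with a data-driven bandwidth satisfies a functional central limit theorem for almost every index. Suppose further that the law of the covariate has a square integrable density with respect to a known Gaussian measure, and that the product of the two Gaussian covariances has eigenvalues equivalent to $L^2k^{-2\alpha}$. Then the optimal rate is $\sqrt{n/(\log n)^\alpha}$. We find the exact minimax constant, the risk being averaged over the index, and an asymptotically normal estimator that attains it. Confidence bands follow, with averaged coverage valid uniformly over all responses.

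*2010 Mathematics Subject Classification:* 62G05, 62G15, 62G20

*Key words and phrases:* asymptotic normality, single functional index, conditional distribution, random projection, minimax constant

## 1 Introduction

A single functional index replaces a curve $X$ by a score $\langle X,\theta\rangle$, and so reduces smoothing to one dimension; see Ait Saidi *et al.* (2008), Attaoui *et al.* (2011) and Ling and Xu (2012). Hamdaoui *et al.* (2017) considered the distribution function $F(\theta,y,x)$ of $Y$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. Their main theorem is the asymptotic normality of its kernel estimator at fixed $(\theta,y,x)$, under a Hölder condition.

Later, Bouzebda *et al.* (2022) treated single index regression with quasi-associated data, and Allal *et al.* (2024) treated quantiles with missing data. Conditional empirical processes were studied by Stute (1986), Souddi *et al.* (2021) and Portier (2021). Schafgans and Zinde-Walsh (2026) obtained normal limits for very general designs. In this literature, centring at the true function relies on assumed smoothness. With a Hölder exponent at most one and a positive continuous index density, the rate stays below $n^{1/3}$.

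This paper removes the smoothness assumption for almost every $\theta$, with respect to a Gaussian measure with arbitrary centre, and finds the best normal limit in that setting.

- Theorem 1 needs only a small-ball bound on $X$. It gives convergence of the whole process in $y$, with a bandwidth that can be computed from the curves alone.
- Theorems 2 and 3 concern designs with a square integrable density relative to a known Gaussian measure, under polynomial spectral decay. They give an estimator whose rate is $\sqrt n$ up to a power of $\log n$, and show that neither this power nor the constant can be improved.

For example, let $X$ be a Brownian motion with unknown bounded drift, and let $\theta$ be a Brownian path. For every response, the efficient estimator has asymptotic variance
$$\left(\frac{\Gamma(1/4)}{2\pi\,\Gamma(3/4)}\right)^2\frac{(\log n)^2}{n}\,\frac{F(1-F)}{f_\theta(\langle x,\theta\rangle)},$$
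where $f_\theta$ is the density of the score.

These theorems do not apply at a prescribed index, such as the true index of a correctly specified model. There, some regularity is unavoidable, and Remark 1 gives the corresponding statement.

Several ideas are borrowed. The smoothness of typical projections, and its Fourier proof, come from geometric measure theory (Kaufman, 1968; Peres and Schlag, 2000). Gaussian projections of functional data were used by Cuesta-Albertos *et al.* (2007). Flat-top kernels are studied by Politis and Romano (1999), and efficiency at logarithmically corrected rates is known for analytic classes (Golubev and Levit, 1996). Our spectral truncation adapts the typical subspaces of Schumacher (1995). The closest statistical idea known to us is that of Ciosek *et al.* (2026), who regularize a calibration problem by adding independent noise to every score. Here one index is drawn, and the score remains a linear functional of the curve.

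Section 2 sets out the model and the assumptions. Section 3 contains the theorems and the confidence bands. The lemmas are proved in Section 4.

## 2 Model and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. The law $P_X$ is fixed, and $\mathcal P$ is the set of **all** joint laws with this marginal. The index $\theta$ is independent of the sample and has a known Gaussian law $\nu=\mathcal N(\theta_0,Q)$ on $\mathcal H$. We write $\overline{\mathbb P}$ for probability over both the sample and $\theta$.

Put $t=\langle x,\theta\rangle$ and
$$F(\theta,y,x)=\lim_{r\downarrow0}\mathbb P\big(Y\le y\ \big|\ |\langle X,\theta\rangle-t|\le r\big).$$
Under (H1) below, for $\nu$-almost every $\theta$ the score has a continuous density $f_\theta$, and this limit exists wherever $f_\theta(t)>0$; see (5). Call $x$ *admissible* if $f_\theta(\langle x,\theta\rangle)>0$ for $\nu$-almost every $\theta$. By Fubini's theorem, $P_X$-almost every $x$ is admissible. If $X$ is Gaussian, every $x$ is.

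Given weights $W_i=W(X_i)$, define, with $0/0=0$,
$$\widehat F(\theta,y,x)=\frac{\sum_iW_i\mathbf 1\{Y_i\le y\}}{\sum_iW_i},\qquad \widehat N=\frac{(\sum_iW_i)^2}{\sum_iW_i^2}.\tag{1}$$
The kernel estimator has $W(z)=h^{-1}K(\langle x-z,\theta\rangle/h)$. Smoothing in $y$ is covered by Remark 2.

With $X'$ an independent copy of $X$, set
$$\rho(z,z')=\|Q^{1/2}(z-z')\|,\qquad \Lambda(\xi)=\mathbb E\,e^{-\xi^2\rho^2(X,X')/2}.$$

**(H1)** For some $s>6$, $\mathbb P(\rho(X,X')\le r)=O(r^s)$ as $r\to0$.

**(H2)** The kernel $K$ is even, bounded and integrable, with $\int K=1$, and one of the following holds.

- (a) $K$ has compact support, and $h$ is deterministic with $nh\to\infty$ and $nh^5\to0$.
- (b) The transform $\widetilde K(\xi)=\int e^{i\xi u}K(u)\,du$ equals $1$ on $[-1,1]$. With $m=\lceil n/\log n\rceil$, the bandwidth is the solution of
$$\binom m2^{-1}\sum_{i<j\le m}\exp\Big(-\frac{\rho^2(X_i,X_j)}{2h^2}\Big)=n^{-3/2},\tag{2}$$
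and the sums in (1) run over $i>m$.

**(H3)** $P_X=w\mu$, where $\mu$ is a Gaussian measure with covariance $\Sigma$ and $w\in L^2(\mu)$. The eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$ satisfy $\sqrt{\lambda_k}\sim Lk^{-\alpha}$, with $L>0$ and $\alpha>1$.

**Comments on the assumptions.** None of them involves $Y$.

Assumption (H1) holds if the coordinates of $X$ on seven orthonormal eigenvectors of $Q$, with positive eigenvalues, have a bounded joint density. It is equivalent to $\Lambda(\xi)=O(\xi^{-s})$, because
$$\Lambda(\xi)=\int_0^\infty\mathbb P(\rho\le u/\xi)\,ue^{-u^2/2}\,du,\qquad \mathbb P(\rho\le r)\le e^{1/2}\Lambda(1/r).$$

Case (a) of (H2) contains the kernels of Hamdaoui *et al.* (2017), extended evenly and normalized. An example for (b) is $K(u)=(\cos u-\cos2u)/(\pi u^2)$.

Assumption (H3) is used only for efficiency, and it implies (H1) by Lemma 5. By Girsanov's theorem, a Brownian motion with bounded drift has a square integrable density with respect to Wiener measure.

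## 3 Main results: asymptotic normality and efficiency

Let $\mathbb B$ be a Brownian bridge and $\Phi$ the standard normal distribution function. Processes converge in the space of càdlàg functions, with the uniform norm and the coordinate $\sigma$-field. The letters $c,C$ denote positive constants that do not depend on $P\in\mathcal P$.

**Theorem 1** *Assume (H1) and (H2), and let $P\in\mathcal P$. For $\nu$-almost every $\theta$, and every $x$ with $f_\theta(t)>0$,*
$$\sqrt{\widehat N}\,\big(\widehat F(\theta,\cdot,x)-F(\theta,\cdot,x)\big)\xrightarrow{\mathcal D}\mathbb B\big(F(\theta,\cdot,x)\big),\qquad \frac{\widehat N}{nh}\xrightarrow{\mathbb P}\frac{f_\theta(t)}{\int K^2}.\tag{3}$$

**Proof.** Let $F_Y$ be the distribution function of $Y$. On an enlarged space, take $U$ uniform on $(0,1)$ with $Y=F_Y^{-1}(U)$. Then $\{Y\le y\}=\{U\le F_Y(y)\}$. It is therefore enough to treat the response $U$ and compose with $F_Y$. We denote by $G$ and $\widehat G$ the analogues of $F$ and $\widehat F$ for $U$.

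Put
$$e_\xi(z,\theta)=e^{i\xi\langle z,\theta\rangle},\qquad M(\xi,\theta)=\sup_v\big|\mathbb E[e_\xi(X,\theta)\mathbf 1\{U\le v\}]\big|,$$
and $\omega(\kappa)=\sum_{k\ge0}\min(\kappa,2^{-k})^{1/2}$. We have $\omega(\kappa)\le C\sqrt\kappa\log(e/\kappa)$ for $\kappa\le1$, and $\omega(\kappa)\le C_\varepsilon\kappa^{1/2-\varepsilon}$ for $0<\varepsilon<1/2$. The proof uses four lemmas.

**Lemma 1** *Let $\|r\|_{L^2(P_X\otimes\nu)}\le1$. Suppose that*
$$\sum_j\int\big|\mathbb E[r(X,\theta)g_j(X)]\big|^2\,d\nu\le\kappa$$
*for every finite family of measurable $g_j\ge0$ with $\sum_jg_j=1$. Then, for every $P\in\mathcal P$,*
$$\int\sup_v\big|\mathbb E[r(X,\theta)\mathbf 1\{U\le v\}]\big|\,d\nu\le\omega(\kappa).$$
*In particular, $\int M(\xi,\theta)\,d\nu\le\omega(\Lambda(\xi))$.*

Since $s>6$, it follows that
$$C_P(\theta):=\int_0^\infty(1+\xi^2)M(\xi,\theta)\,d\xi\quad\text{satisfies}\quad\sup_{P\in\mathcal P}\int C_P\,d\nu<\infty.\tag{4}$$
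When $C_P(\theta)<\infty$, Fourier inversion shows that $\mathbb P(\langle X,\theta\rangle\in dt,\,U\le v)$ has the density
$$f_\theta(t,v)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-i\xi t}\,\mathbb E[e_\xi(X,\theta)\mathbf 1\{U\le v\}]\,d\xi.\tag{5}$$
This function is bounded by $C_P(\theta)$ and is $C_P(\theta)$-Lipschitz in $t$. Hence $f_\theta(t)=f_\theta(t,1)$ and $G(v)=f_\theta(t,v)/f_\theta(t)$.

**Lemma 2** *For each $n$, let $(W_i,U_i)$, $i\le n$, be i.i.d. real pairs, with $m_n=\mathbb EW>0$ and $\sigma_n^2=\mathbb EW^2<\infty$. Let $G_n$ be distribution functions converging uniformly to $G$. Suppose that*

- *$m_n^2/\sigma_n^2\to0$ and $nm_n^2/\sigma_n^2\to\infty$;*
- *$\sigma_n^{-2}\,\mathbb E[W^2\mathbf 1\{W^2>\varepsilon n\sigma_n^2\}]\to0$ for every $\varepsilon>0$;*
- *$\sup_v|\sigma_n^{-2}\,\mathbb E[W^2\mathbf 1\{U\le v\}]-G(v)|\to0$;*
- *$\sqrt n\,\sigma_n^{-1}\sup_v|\mathbb E[W(\mathbf 1\{U\le v\}-G_n(v))]|\to0$.*

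*Then $\widehat N\sigma_n^2/(nm_n^2)\to1$ in probability, and $\sqrt{\widehat N}(\widehat G-G_n)\xrightarrow{\mathcal D}\mathbb B\circ G$.*

**Lemma 3** *Fix $\theta,x$ with $f_\theta(t)>0$. Let $P_n\in\mathcal P$, with conditional distribution functions $G_n$. Let*
$$W(z)=h^{-1}K(\langle x-z,\theta\rangle/h)+R_n(z),$$
*where $K$ is bounded, $0<\int K^2<\infty$, and $h$ is deterministic with $h\to0$ and $nh\to\infty$. Under $P_n$, put*
$$B_n=\sup_v\big|\mathbb E[W(X)\mathbf 1\{U\le v\}]-f_\theta(t,v)\big|.$$
*Suppose that $C_{P_n}(\theta)+\|R_n\|_{L^2(P_X)}=O(1)$ and $\sqrt{nh}\,B_n\to0$.*

*Then $\widehat N/(nh)\to f_\theta(t)/\int K^2$ in probability. Moreover, every subsequence has a further subsequence along which $G_n$ converges uniformly to a continuous $G$ and $\sqrt{\widehat N}(\widehat G-G_n)\xrightarrow{\mathcal D}\mathbb B\circ G$.*

**Lemma 4** *Assume (H1). Define $b_n<b_n'$ by $\Lambda(b_n)=2n^{-3/2}$ and $\Lambda(b_n')=n^{-3/2}/2$. Then $b_n\to\infty$, $b_n'=o(n)$, and the solution of (2) satisfies $\mathbb P(b_n\le1/h\le b_n')\to1$. Also, for some $\varepsilon>0$,*
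$$\sup_{P\in\mathcal P}\int\!\!\int_{b_n}^\infty M(\xi,\theta)\,d\xi\,d\nu=O(n^{-1/2-\varepsilon}).\tag{6}$$

We apply Lemma 3 with $P_n=P$ and $R_n=0$. By (5),
$$B_n\le\frac1\pi\int_0^\infty|1-\widetilde K(h\xi)|\,M(\xi,\theta)\,d\xi.\tag{7}$$
In case (a), this is at most $Ch^2C_P(\theta)$, and (3) follows.

In case (b), it is at most $C\int_{b_n}^\infty M(\xi,\theta)\,d\xi$ whenever $1/h\ge b_n$. This bound is free of $x$ and decreases with $n$. By (6) and the Borel–Cantelli lemma along $n=2^j$, it is $o(n^{-1/2})$ for almost every $\theta$. So (3) holds for every deterministic sequence with $1/h\in[b_n,b_n']$, and hence uniformly over this range. We conclude by conditioning on $X_1,\dots,X_m$, since $n-m\sim n$. ∎

**Remark 1** At a prescribed index with a bounded score density, no uniformly consistent estimator exists over $\mathcal P$. Indeed, changing the response on a slab of width $o(1/n)$ moves $F$ by a constant, while the law of the sample changes by $o(1)$ in total variation.

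Under the classical hypotheses, the first limit in (3) does hold at a prescribed index. Let $K$ lie between two positive constants on $[-1,1]$ and vanish elsewhere, and put $\phi=\mathbb P(|\langle X,\theta\rangle-t|\le h)$. Suppose that the conditional distribution is Hölder of order $b$ in the score, uniformly in $y$, and that $\phi\to0$, $n\phi\to\infty$ and $n\phi h^{2b}\to0$. Then Lemma 2 applies with $U=Y$ and $W=K(\langle x-X,\theta\rangle/h)$, since $m_n\asymp\sigma_n^2\asymp\phi$.

This is the process form of the theorem of Hamdaoui *et al.* (2017). The undersmoothing condition replaces their (H7)(ii), which as printed conflicts with their (H6)(i).

**Remark 2** The doubly smoothed estimator is $\int\widehat F(\theta,y-h_Hu,x)\,dH(u)$, where $H$ is a distribution function and $h_H\to0$. If $F(\theta,\cdot,x)$ is continuous, the limit in (3) has uniformly continuous paths. So (3) persists whenever the same smoothing changes $F$ by $o((nh)^{-1/2})$, uniformly in $y$. By (13) below, it suffices that $Y$ has a bounded density, $\int|u|^{1/2}dH(u)<\infty$ and $nh_H\to0$.

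We now construct the efficient estimator under (H3). For $r>0$, write $r=1/(2\sinh u)$ and $q=e^{-2u}$. Let $\eta(r)$ be the entropy of the geometric law $((1-q)q^j)_{j\ge0}$, with $\eta(0)=0$. Put
$$S(\xi)=\sum_k\eta(\xi\sqrt{\lambda_k}),\qquad c_\alpha=\int_0^\infty(2\sinh u)^{1/\alpha}\frac{u\,du}{\sinh^2u},$$
$$\xi_n=\frac1L\Big(\frac{\log n}{c_\alpha}\Big)^\alpha,\qquad N_n=\frac{\pi n\,f_\theta(t)}{\xi_n}.\tag{8}$$
The function $S$ increases continuously from $0$ to $\infty$. With $\ell_n=\lceil\log_2n\rceil\log2$, define, for large $n$,
$$\tau_n^\pm=\exp(-\ell_n\mp\ell_n^{3/4}),\qquad S(a_n^\pm)=\ell_n\pm2\ell_n^{3/4}.$$

Let $\mathcal A_\xi$ be the operator on complex $L^2(\mu)$ with kernel $\int e_\xi(z,\theta)\overline{e_\xi(z',\theta)}\,d\nu$. It is positive and has trace one. Let $\Pi_\xi^\pm$ project onto its eigenspaces with eigenvalue at least $\tau_n^\pm$, acting in the variable $z$. Define
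$$k_a(z)=\frac{\sin(a\langle z-x,\theta\rangle)}{\pi\langle z-x,\theta\rangle}=\frac1\pi\operatorname{Re}\int_0^ae^{-i\xi t}e_\xi(z,\theta)\,d\xi,$$
$$W^*=k_{a_n^+}+R_n,\qquad R_n=\frac1\pi\operatorname{Re}\int_{a_n^+}^\infty e^{-i\xi t}\,\Pi_\xi^+e_\xi(\cdot,\theta)\,d\xi.\tag{9}$$
Let $\widehat F^*$ and $\widehat N^*$ be given by (1) with these weights. They use $\mu$ and $\nu$, but not $w$. The correction $R_n$ removes the bias of the sinc kernel without changing its limiting variance.

**Theorem 2** *Assume (H3), and let $P\in\mathcal P$. For $\nu$-almost every $\theta$, and every $x$ with $f_\theta(t)>0$, we have $\widehat N^*/N_n\to1$ in probability and*
$$\sqrt{N_n}\,\big(\widehat F^*(\theta,\cdot,x)-F(\theta,\cdot,x)\big)\xrightarrow{\mathcal D}\mathbb B\big(F(\theta,\cdot,x)\big).$$
*Moreover, the bandwidth (2) satisfies $1/h=O_{\mathbb P}((\log n)^\alpha)$. So the estimator of (H2)(b) attains the same rate without knowledge of $\mu$, $L$ or $\alpha$.*

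**Proof.** Call a sequence *negligible* if it is $O((\log n)^{-p})$ for every $p$. We use two more lemmas.

**Lemma 5** *Assume (H3), and let $\kappa_1(\xi)$ be the largest eigenvalue of $\mathcal A_\xi$.*

*(i) As $\xi\to\infty$, $S(\xi)\sim c_\alpha(L\xi)^{1/\alpha}$, so that $a_n^\pm\sim\xi_n$. Also,*
$$\kappa_1(\xi)\le Ce^{-c\xi^{1/\alpha}},\qquad \Lambda(\xi)\le\|w\|^2_{L^2(\mu)}\,\kappa_1(\xi).$$

*(ii) With norms taken in $L^2(P_X\otimes\nu)$, we have $\|e_\xi-\Pi_\xi^+e_\xi\|\le1$, and the sequences*
$$\int_{a_n^+}^\infty\|\Pi_\xi^+e_\xi\|\,d\xi,\qquad\sup_{0\le\xi\le a_n^-}\|e_\xi-\Pi_\xi^-e_\xi\|$$
*are negligible.*

**Lemma 6** *Assume (H3). For the weights (9), there is a bound*
$$\|R_n\|_{L^2(P_X)}+\sqrt n\,B_n\le D_{n,P}(\theta),$$
*where $D_{n,P}$ is free of $x$ and depends on $n$ only through $\ell_n$. The sequence $\sup_P\int D_{n,P}\,d\nu$ is negligible.*

By Lemma 6, $\sum_j\int D_{2^j,P}\,d\nu<\infty$. Hence $D_{n,P}(\theta)\to0$ for almost every $\theta$. Lemma 5(i) gives (H1), and therefore (4). Now apply Lemma 3 with $h=1/a_n^+$ and $K(u)=\sin u/(\pi u)$, for which $\int K^2=1/\pi$.

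Finally, Lemma 5(i) gives $b_n'=O((\log n)^\alpha)$, so the last assertion follows from Lemma 4. ∎

The limiting variance $F(1-F)$ is at most $1/4$. The next theorem shows that the resulting worst-case error cannot be reduced.

**Theorem 3** *Assume (H3). For every admissible $x$, every $y\in\mathbb R$ and every $u>0$,*
$$\lim_{n\to\infty}\ \inf_{\widetilde F}\ \sup_{P\in\mathcal P}\ \overline{\mathbb P}\Big(2\sqrt{N_n}\,\big|\widetilde F-F(\theta,y,x)\big|>u\Big)=2(1-\Phi(u)).\tag{10}$$
*The infimum is over all measurable functions of $\theta$ and the sample, including those that use $P_X$. It is attained asymptotically by $\widehat F^*$.*

**Proof.** The two inequalities come from the following lemmas.

**Lemma 7** *Let $x$ be admissible. For the estimators of Theorems 1 and 2, under their respective assumptions, and for all $u>0$ and $y\in\mathbb R$,*
$$\limsup_n\sup_{P\in\mathcal P}\overline{\mathbb P}\Big(\sqrt{\widehat N}\,\|\widehat F-F\|_\infty>u\Big)\le\mathbb P(\|\mathbb B\|_\infty>u),\tag{11}$$
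$$\limsup_n\sup_{P\in\mathcal P}\overline{\mathbb P}\Big(2\sqrt{\widehat N}\,|\widehat F-F|(\theta,y,x)>u\Big)\le2(1-\Phi(u)).\tag{12}$$
*In (11), the norm of $\widehat F-F$ is the supremum over $y$.*

**Lemma 8** *Under the assumptions of Theorem 3, the lower limit of the minimax risk in (10) is at least $2(1-\Phi(u))$.*

The ratio $\widehat N^*/N_n$ does not involve the responses, and it tends to one in $\overline{\mathbb P}$-probability. So (12) gives the upper bound in (10). Lemma 8 gives the lower bound. ∎

**Remark 3** Take $\mathcal H=L^2[0,1]$, let $\mu$ be Wiener measure, and let $\theta-\theta_0$ be a standard Brownian motion. Then $\sqrt{\lambda_k}=(\pi(k-\frac12))^{-2}$, so $\alpha=2$ and $L=\pi^{-2}$. The substitution $q=e^{-2u}$ gives a derivative of the beta function:
$$c_2=\int_0^1(-\log q)\,q^{-1/4}(1-q)^{-3/2}\,dq=\frac{2\pi^{3/2}\Gamma(3/4)}{\Gamma(1/4)}.$$
Thus $\xi_n/\pi=\pi c_2^{-2}(\log n)^2\approx0.222(\log n)^2$, as stated in the introduction.

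As an application, let $k_\gamma$ be the $(1-\gamma)$ quantile of $\|\mathbb B\|_\infty$, where $0<\gamma<1$. Theorems 1 and 2, together with (11), give the following bands.

**Corollary 1** *Under the assumptions of Theorem 1, consider the band*
$$\widehat F(\theta,y,x)\pm k_\gamma/\sqrt{\widehat N},\qquad y\in\mathbb R.$$
*For each $P$, almost every $\theta$ and every $x$ with $f_\theta(t)>0$, its asymptotic simultaneous coverage is at least $1-\gamma$, with equality if $F(\theta,\cdot,x)$ is continuous. For admissible $x$, its coverage averaged over $\theta$ is at least $1-\gamma-o(1)$, uniformly over $\mathcal P$. Under (H3), the same statements hold for $\widehat F^*\pm k_\gamma/\sqrt{\widehat N^*}$.*

## 4 Proofs of the technical lemmas

**Proof of Lemma 1.** For a dyadic interval $I$, put $\chi_I(\theta)=\mathbb E[r(X,\theta)\mathbf 1\{U\in I\}]$. Up to a null set, $(0,v]$ is a disjoint union of dyadic intervals, with at most one of each length. So the supremum in the lemma is at most $\sum_{k\ge0}\max_{|I|=2^{-k}}|\chi_I|$.

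The hypothesis, applied to $g_I(z)=\mathbb P(U\in I\mid X=z)$, gives $\int\max_{|I|=2^{-k}}|\chi_I|^2\,d\nu\le\kappa$. The Cauchy–Schwarz inequality gives $|\chi_I|^2\le2^{-k}\,\mathbb E|r(X,\theta)|^2$, so the same integral is at most $2^{-k}$. Taking square roots and summing proves the first claim.

For $r=e_\xi$,
$$\sum_j\int|\mathbb E[e_\xi g_j]|^2\,d\nu\le\mathbb E\Big[e^{-\xi^2\rho^2(X,X')/2}\sum_jg_j(X)g_j(X')\Big]\le\Lambda(\xi).\qquad∎$$

**Proof of Lemma 2.** Chebyshev's inequality gives $\sum_iW_i/(nm_n)\to1$ in probability. Truncating $W_i^2$ at $\varepsilon n\sigma_n^2$ and letting $\varepsilon\to0$ gives, in the same way, $\sum_iW_i^2/(n\sigma_n^2)\to1$.

Put $Z_{ni}(v)=W_i\mathbf 1\{U_i\le v\}/(\sigma_n\sqrt n)$ for $v\in(-\infty,\infty]$, and $Z_n=\sum_i(Z_{ni}-\mathbb EZ_{ni})$. We use Theorem 2.11.1 of van der Vaart and Wellner (1996). It states that a centred sum of independent, suitably measurable processes, indexed by a totally bounded semimetric space, converges to a tight Gaussian process if its covariances converge and the following conditions hold:

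1. The Lindeberg condition holds for $\|Z_{ni}\|_\infty$.
2. For every $\delta_n\downarrow0$, $\sum_i\mathbb E(Z_{ni}(v)-Z_{ni}(v'))^2\to0$ uniformly over pairs at distance less than $\delta_n$.
3. For every $\delta_n\downarrow0$, $\int_0^{\delta_n}\sqrt{\log N(\varepsilon,d_n)}\,d\varepsilon\to0$ in probability. Here $N$ is the covering number and $d_n^2(v,v')=\sum_i(Z_{ni}(v)-Z_{ni}(v'))^2$.

Take the semimetric $|G(v)-G(v')|$. Right continuity ensures measurability. The hypotheses give conditions 1 and 2, and the limiting covariance $G(v\wedge v')$. Since $d_n^2$ is the increment of a monotone function of total variation $1+o_{\mathbb P}(1)$, we have $N(\varepsilon,d_n)\le2+O_{\mathbb P}(1)\varepsilon^{-2}$. This gives condition 3.

Thus $Z_n$ converges to a Brownian motion composed with $G$. On the event $\sum_iW_i>0$, we have, uniformly in $v$,
$$\sqrt{\widehat N}\,(\widehat G-G_n)(v)=\frac{Z_n(v)-G_n(v)Z_n(\infty)+o(1)}{\big(\sum_iW_i^2/(n\sigma_n^2)\big)^{1/2}}.$$
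The result follows. ∎

**Proof of Lemma 3.** For $v<v'$, the function $f_\theta(\cdot,v')-f_\theta(\cdot,v)$ is nonnegative and $2C_{P_n}(\theta)$-Lipschitz, with integral $v'-v$. Comparing this integral with the area of a triangle under the graph gives
$$f_\theta(t)\,\big(G_n(v')-G_n(v)\big)\le\sqrt{2C_{P_n}(\theta)(v'-v)}.\tag{13}$$
By the Arzelà–Ascoli theorem, we may assume that $G_n$ converges uniformly to a continuous $G$.

We check the hypotheses of Lemma 2. Since $B_n\to0$, we have $m_n\to f_\theta(t)$. The functions $f_\theta(\cdot,v)$ are uniformly bounded and Lipschitz, so uniformly in $v$,
$$h\,\mathbb E[W^2\mathbf 1\{U\le v\}]=\int K^2(u)f_\theta(t-hu,v)\,du+O(\sqrt h)=f_\theta(t,v)\int K^2+o(1).$$
Hence $h\sigma_n^2\to f_\theta(t)\int K^2$, and the first and third hypotheses hold.

The kernel part of $W$ is $O(1/h)=o(\sqrt n\,\sigma_n)$. So for large $n$, we have $|W|\le2|R_n|$ on the event $W^2>\varepsilon n\sigma_n^2$. The Lindeberg ratio is therefore $O(h)$.

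Finally, $|\mathbb E[W(\mathbf 1\{U\le v\}-G_n(v))]|\le2B_n$, which gives the fourth hypothesis. ∎

**Proof of Lemma 4.** The function $\Lambda$ is positive, continuous and strictly decreasing, with $\Lambda(\xi)=O(\xi^{-s})$. Hence $b_n\to\infty$ and $b_n'=O(n^{3/(2s)})$.

Write the left side of (2) as $\widehat\Lambda(1/h)$. Almost surely, $\widehat\Lambda$ decreases continuously and strictly from $1$ to $0$. The kernel $g(z,z')=e^{-\xi^2\rho^2(z,z')/2}$ is positive definite with $g(z,z)=1$. By the Cauchy–Schwarz inequality, $\mathbb Eg(z,X)\le\Lambda(\xi)^{1/2}$ for every $z$. Consequently,
$$\mathbb E\big(\mathbb E[g(X,X')\mid X]\big)^2\le\Lambda^{3/2},\qquad\mathbb Eg^2(X,X')\le\Lambda.$$
The variance formula for $U$-statistics yields
$$\frac{\operatorname{Var}\widehat\Lambda}{\Lambda^2}\le\frac4{m\sqrt\Lambda}+\frac2{m(m-1)\Lambda}.$$
This tends to zero at $b_n$ and at $b_n'$. By monotonicity, $\mathbb P(b_n\le1/h\le b_n')\to1$.

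Choose $\varepsilon>0$ with $s(1/6-2\varepsilon)>1$. By Lemma 1, the left side of (6) is at most
$$C\int_{b_n}^\infty\Lambda^{1/2-\varepsilon}\,d\xi\le C\Lambda(b_n)^{1/3+\varepsilon}\int_0^\infty\Lambda^{1/6-2\varepsilon}\,d\xi=O(n^{-1/2-\varepsilon}).\qquad∎$$

**Proof of Lemma 5.** We first find the spectrum of $\mathcal A_\xi$. Multiplication by $e^{i\xi\langle z,\theta_0\rangle}$ is unitary. So $\mathcal A_\xi$ has the same nonzero eigenvalues as the kernel
$$\prod_k\exp\big(-r_k^2(z_k-z_k')^2/2\big),\qquad r_k=\xi\sqrt{\lambda_k},$$
in independent standard normal coordinates $z_k$.

By Mehler's formula (Rasmussen and Williams, 2006, Section 4.3.1), the $k$th factor has eigenvalues $(1-q_k)q_k^j$, $j\ge0$, where $q_k/(1-q_k)^2=r_k^2$. This is the geometric law that defines $\eta(r_k)$. The finite products of the kernels converge in Hilbert–Schmidt norm, and $\sum_kq_k<\infty$. Hence the nonzero eigenvalues $\kappa_j(\xi)$ are the point masses of a sequence $(J_k)$ of independent geometric variables with these laws.

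Put
$$V_k=J_k\log(1/q_k),\qquad I_\xi=\sum_k\big(V_k-\log(1-q_k)\big).$$
Then $\mathbb EI_\xi=S(\xi)$ and
$$\sum_{j:\,\kappa_j\ge\tau}\kappa_j=\mathbb P\big(I_\xi\le\log(1/\tau)\big).\tag{14}$$

We may take $J_k=\lfloor E_k/\log(1/q_k)\rfloor$ with $E_k$ standard exponential. Then $V_k\le E_k\mathbf 1\{E_k\ge\log(1/q_k)\}$, and so
$$\mathbb EV_k^p\le C_p\sqrt{q_k}\le C_p\min(1,r_k).$$
Since $\sum_k\min(1,r_k)\le C(1+\xi^{1/\alpha})$, Rosenthal's inequality gives
$$\mathbb E|I_\xi-S(\xi)|^p\le C_p(1+\xi^{1/\alpha})^{p/2},\qquad p\ge2.\tag{15}$$

(i) We have $-\log(1-q_k)\le\log(1+r_k)$. With the bound on $\mathbb EV_k$, this shows that $\eta(r)\le C\log(1+r)$. By dominated convergence,
$$(L\xi)^{-1/\alpha}S(\xi)\to\int_0^\infty\eta(v^{-\alpha})\,dv.$$
Substitute $v=(2\sinh u)^{1/\alpha}$. Then $d\eta/du=-u/\sinh^2u$, and integration by parts shows that the limit is $c_\alpha$.

For large $\xi$, at least $c\xi^{1/\alpha}$ of the $r_k$ exceed one. Hence $\kappa_1=\prod_k(1-q_k)\le Ce^{-c\xi^{1/\alpha}}$. Finally, $\Lambda(\xi)$ is the quadratic form of $\mathcal A_\xi$ at the function $we^{i\xi\langle\cdot,\theta_0\rangle}$, which gives the bound on $\Lambda$.

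(ii) Consider the singular value decomposition
$$e_\xi(z,\theta)=\sum_j\sqrt{\kappa_j}\,\varphi_j(z)\psi_j(\theta),\tag{16}$$
with $(\varphi_j)$ orthonormal in $L^2(\mu)$ and $(\psi_j)$ orthonormal in $L^2(\nu)$. The projection $\Pi=\Pi_\xi^\pm$ keeps the terms with $\kappa_j\ge\tau_n^\pm$. By orthogonality of the $\psi_j$, the two functions
$$z\mapsto\int|\Pi e_\xi|^2\,d\nu,\qquad z\mapsto\int|e_\xi-\Pi e_\xi|^2\,d\nu$$
add up to one $\mu$-almost everywhere. This proves the first claim.

For $0\le g\le1$ we have $\int g\,dP_X\le\|w\|_{L^2(\mu)}(\int g\,d\mu)^{1/2}$. Applying this to the two functions above, and using (14), gives
$$\|\Pi_\xi^+e_\xi\|^4\le C\,\mathbb P(I_\xi\le\ell_n+\ell_n^{3/4}),\qquad\|e_\xi-\Pi_\xi^-e_\xi\|^4\le C\,\mathbb P(I_\xi>\ell_n-\ell_n^{3/4}).$$
By (i), $\Pi_\xi^+=0$ for $\xi>C\ell_n^\alpha$. For $a_n^+\le\xi\le C\ell_n^\alpha$, the first event forces $|I_\xi-S(\xi)|\ge\ell_n^{3/4}$. So does the second event for $\xi\le a_n^-$. By (15), both probabilities are $O(\ell_n^{-p/4})$ for every $p$, uniformly on these ranges. ∎

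**Proof of Lemma 6.** By Minkowski's inequality,
$$\|R_n\|_{L^2(P_X)}\le\int_{a_n^+}^\infty\|\Pi_\xi^+e_\xi(\cdot,\theta)\|_{L^2(P_X)}\,d\xi.\tag{17}$$
The $\nu$-integral of the right side is negligible by Lemma 5(ii).

Put $r_\xi=e_\xi-\Pi_\xi^+e_\xi$. From (5), (9) and $n\le e^{\ell_n}$,
$$\sqrt n\,B_n\le e^{\ell_n/2}\int_{a_n^+}^\infty\sup_v\big|\mathbb E[r_\xi(X,\theta)\mathbf 1\{U\le v\}]\big|\,d\xi.\tag{18}$$
For a family $(g_j)$ as in Lemma 1, (16) and Bessel's inequality give
$$\sum_j\int\big|\mathbb E[r_\xi g_j]\big|^2\,d\nu\le\min(\tau_n^+,\kappa_1)\sum_j\|wg_j\|_{L^2(\mu)}^2\le C\min(\tau_n^+,\kappa_1(\xi)).$$
Apply Lemma 1, and split the integral over $\xi$ at a large multiple of $\ell_n^\alpha$. By Lemma 5(i), the $\nu$-integral of the right side of (18) is at most
$$Ce^{\ell_n/2}\big(\ell_n^{\alpha+1}\sqrt{\tau_n^+}+e^{-\ell_n}\big)=C\ell_n^{\alpha+1}e^{-\ell_n^{3/4}/2}+Ce^{-\ell_n/2}.$$
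This is negligible. Take for $D_{n,P}$ the sum of the right sides of (17) and (18). ∎

**Proof of Lemma 7.** Take any sequence $P_n\in\mathcal P$. By (4), (6), (7) and Lemma 6, there are numbers $\varepsilon_n\to0$ and measurable functions $\Theta_n$, with $\int\Theta_n\,d\nu\le C$, such that
$$C_{P_n}(\theta)+\|R_n\|_{L^2(P_X)}+\varepsilon_n^{-1}\sqrt{nh}\,B_n\le\Theta_n(\theta).$$
In case (H2)(b), this holds for all $1/h\in[b_n,b_n']$, and we condition on $X_1,\dots,X_m$ as before.

Let $p_n(\theta)$ be the probability of the event in (11), given $\theta$. Fix $A>0$ and $\theta$ with $f_\theta(t)>0$. Lemma 3 applies along any subsequence on which $\Theta_n(\theta)\le A$. Since $\|\widehat F-F\|_\infty\le\|\widehat G-G_n\|_\infty$,
$$\limsup_np_n(\theta)\mathbf 1\{\Theta_n(\theta)\le A\}\le\mathbb P(\|\mathbb B\|_\infty>u).$$
The reverse Fatou lemma and Markov's inequality give
$$\limsup_n\int p_n\,d\nu\le\mathbb P(\|\mathbb B\|_\infty>u)+C/A.$$
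Letting $A\to\infty$ proves (11).

For (12), extract a further subsequence along which $P_n(Y\le y)$ converges, say to $v$. The limit at $y$ is then $\mathbb B(G(v))$, a centred normal variable with variance at most $1/4$. The rest of the argument is unchanged. ∎

**Proof of Lemma 8.** We construct a prior on $\mathcal P$ that does not depend on $\theta$, and bound the Bayes risk. Norms of functions are in $L^2(P_X)$, and $f=f_\theta(t)$. Put $\delta=\exp(-\ell_n^{3/4}/4)$, which is negligible.

*Step 1: a subspace of dimension $o(n)$ that nearly contains $W^*$.* Take a grid of mesh $1/\xi_n$ in $[0,a_n^-]$. Let $V\subset L^2(P_X)$ be spanned by the real and imaginary parts of the functions in the ranges of $\Pi_\xi^-$, for $\xi$ in the grid. Since $\mathcal A_\xi$ has trace one, for large $n$,
$$d:=\dim V\le C\xi_n^2/\tau_n^-\le n\delta^3.$$

Under (H3), $X$ has a finite second moment. So $\xi\mapsto e_\xi$ is Lipschitz in $L^2(P_X\otimes\nu)$. In the integral defining $k_{a_n^-}$, replace $e_\xi$ by $\Pi_{\xi'}^-e_{\xi'}$, where $\xi'$ is the nearest grid point. The resulting function lies in $V$, and Lemma 5(ii) gives
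$$\int\operatorname{dist}(k_{a_n^-},V)\,d\nu=O(1).\tag{19}$$

Let $\mathbf v=(v_1,\dots,v_d)$ be an orthonormal basis of $V$, and put
$$\Omega=\{|\mathbf v|^2\le n\delta^2\},\qquad\mathbf u=\mathbf v\mathbf 1_\Omega,\qquad\mathbf c_\theta=\mathbb E[W^*(X)\mathbf u(X)]\in\mathbb R^d.$$
Markov's inequality gives $P_X(\Omega^c)\le\delta$. The length $|\mathbf c_\theta|$ is the norm of the projection of $W^*\mathbf 1_\Omega$ on $V$. By Plancherel's identity and Lemma 6,
$$\|W^*\mathbf 1_\Omega-k_{a_n^-}\|\le\|R_n\|+\big(\|f_\theta\|_\infty(a_n^+-a_n^-)\big)^{1/2}+a_n^-\sqrt\delta=o(\sqrt{\xi_n})$$
for almost every $\theta$. Also $\|k_{a_n^-}\|^2\sim\xi_nf/\pi$. Together with (19), this gives
$$\pi|\mathbf c_\theta|^2/(\xi_nf)\to1\quad\text{in }\nu\text{-probability}.\tag{20}$$

*Step 2: the prior.* Fix $A>0$. Draw $\beta\sim\mathcal N(0,A^2I_d/n)$, independently of $\theta$ and of the curves. Let $T$ denote truncation to $[-1/4,1/4]$. Under $P_\beta$, the response equals $y$ with conditional probability
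$$p_\beta(z)=\tfrac12+T(\beta\cdot\mathbf u(z)),$$
and equals $y+1$ otherwise. From now on, probabilities include the randomness of $\beta$ and $\theta$.

For each $z$, the variable $\beta\cdot\mathbf u(z)$ is centred normal with variance at most $A^2\delta^2$. Hence
$$\mathbb E\|T(\beta\cdot\mathbf u)-\beta\cdot\mathbf u\|^2=o(n^{-2}).$$
Lemma 6 is uniform over $\mathcal P$, so it may be applied given $\beta$, at $v=P_\beta(Y\le y)$ and at $v=1$. Write $F_\beta$ for the value of $F(\theta,y,x)$ under $P_\beta$. Since $\|W^*\|=O_{\mathbb P}(\sqrt{\xi_n})$,
$$f\,(F_\beta-\tfrac12)=\int W^*(p_\beta-\tfrac12)\,dP_X+o_{\mathbb P}(n^{-1/2})=\beta\cdot\mathbf c_\theta+o_{\mathbb P}(n^{-1/2}).$$

Let $\mathbf e=\mathbf c_\theta/|\mathbf c_\theta|$, or any fixed unit vector if $\mathbf c_\theta=0$. Decompose $\beta=\beta^\perp+\zeta\mathbf e/\sqrt n$, with $\beta^\perp\perp\mathbf e$. Then $\zeta\sim\mathcal N(0,A^2)$ is independent of $(\theta,\beta^\perp,X_1,\dots,X_n)$. By (8) and (20),
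$$\sqrt{N_n}\,(F_\beta-\tfrac12)=\zeta+o_{\mathbb P}(1).\tag{21}$$

*Step 3: the posterior of $\zeta$.* Condition on $\theta$, $\beta^\perp$ and the sample. Put
$$g_i=\beta^\perp\cdot\mathbf u(X_i),\qquad d_i=\mathbf e\cdot\mathbf u(X_i)/\sqrt n,\qquad J=\sum_id_i^2.$$
We have $|d_i|\le\delta$. Given $\theta$, the sum $J$ has mean at most $1$ and variance at most $\delta^2$, so $J\le1+o_{\mathbb P}(1)$. A Gaussian union bound gives $\max_i|g_i|\le\delta\ell_n$ with probability tending to one. We work on this event, intersected with $\{J\le2\}$.

For large $n$, no truncation occurs at the sample points when $|\zeta|\le\ell_n$. Let $\epsilon_i=1$ if $Y_i=y$, and $\epsilon_i=-1$ otherwise. On that range of $\zeta$, the likelihood is proportional to
$$\prod_i(1+\zeta\gamma_i),\qquad\gamma_i=\frac{2\epsilon_id_i}{1+2\epsilon_ig_i}.$$
With $\Delta=\sum_i\gamma_i$, Taylor's formula gives, uniformly in $|\zeta|\le\ell_n$,
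$$\sum_i\log(1+\zeta\gamma_i)=\zeta\Delta-2J\zeta^2+O(\delta\ell_n^3).$$

Given $\beta$, $\theta$ and the curves, with $|\zeta|\le\ell_n$, the $\gamma_i$ are independent. Their means are $4\zeta d_i^2/(1-4g_i^2)$ and their variances are $O(d_i^2)$. Hence $\Delta=O_{\mathbb P}(1)$. Also, the posterior mass of $\{|\zeta|>\ell_n\}$ has expectation tending to zero. The posterior law of $\zeta$ is therefore within $o_{\mathbb P}(1)$, in total variation, of
$$\mathcal N\Big(\frac{\Delta}{4J+A^{-2}},\ \frac1{4J+A^{-2}}\Big).$$

Among intervals of a given length, a normal law gives most mass to the one centred at its mean. Since $J\le1+o_{\mathbb P}(1)$, every sequence of estimators $\widetilde\zeta$ satisfies, for $u'>0$,
$$\liminf_n\mathbb P\big(2|\widetilde\zeta-\zeta|>u'\big)\ge2\Big(1-\Phi\big(\tfrac{u'}2\sqrt{4+A^{-2}}\big)\Big).$$
Apply this to $\widetilde\zeta=\sqrt{N_n}(\widetilde F-\frac12)$ with $u'>u$, and use (21). The supremum over $\mathcal P$ is at least the average over $\beta$. Letting $u'\downarrow u$ and then $A\to\infty$ completes the proof. ∎
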